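\documentclass{siamltex}
\usepackage{amsmath}

\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}

\begin{document}

\title{Optimal Nonidentical Bidding Algorithms \\ Against Cheating in Auctions of Many Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the auction model of Kao, Qi, and Tan, $k$ bidders with equal budgets compete for $n$ objects of equal value, and an adversary among them knows the bidding algorithms of the other $k-1$. If those bidders run a common algorithm, the best they can do is to hold the adversary to $n/k$ objects on average. We let them run different algorithms, still with independent random choices, and minimize the adversary's winnings. For every $k\ge2$ and every $n\geq 3(k-1)$, with no divisibility condition, we determine the exact optimum and give algorithms that attain it. The optimum lies between $\frac{n}{2(k-1)}$ and $\frac{n}{2(k-1)}+0.086$ and is computed by a nonlinear variant of Euclid's algorithm. For three bidders and odd $n\geq7$, it equals $(n-2+\sqrt5)/4$. The lower bound rests on a sharp inequality for the probabilities with which the adversary wins an object by copying each of his opponents.
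\end{abstract}

\begin{keywords}
auction theory, bidding algorithms, Colonel Blotto games, team-maxmin strategies, distributions with given marginals
\end{keywords}

\begin{AMS}
60E15, 68W20, 91A06, 91B26
\end{AMS}

\section{Introduction}
This paper concerns sealed-bid auctions in which one bidder has learned how the others bid. Such a leak is a natural worry when bids are produced by software. The victims can still randomize, and the basic question is how little they must concede to the informed bidder.

Kao, Qi, and Tan \cite{KQT} posed this question for $k$ bidders with equal budgets and $n$ objects of equal value. Their main theorem \cite[Theorem 3.5]{KQT} assumes that $k$ divides $n$ and that the $k-1$ disadvantaged bidders run a common algorithm. It gives an algorithm that holds the adversary to $n/k$ objects. No common algorithm does better, because the adversary can run it too. They asked whether the divisibility assumption can be removed. They also left open the case of different algorithms, including what optimality should mean there.

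Later work answers the first question. The auction is a \emph{Colonel Blotto game}, and the marginal distributions used in \cite{KQT} are those that Myerson \cite{Mye} found for budgets that bind only in expectation. Boix-Adser\`a, Edelman, and Jayanti \cite{BEJ} gave sampling algorithms for several cases, including $k=3$ with any $n\ge3$. A theorem of Wang and Wang \cite{WW} implies that the required joint distribution exists for all $n\geq k$; see \S\ref{s:ext}. Thus $n/k$ is the optimum for a common algorithm whenever $n\ge k$.

Less is known about the second question. Roberson's solution of the two-player game \cite{Rob} shows that the optimum for a single bidder with the pooled budget of $k-1$ bidders is $\frac{n}{2(k-1)}$ if $n\geq2(k-1)$. This settles the case where $k-1$ divides $n$, since separate bidders can then divide the objects evenly. Kovenock and Roberson \cite{KR} studied two allies who face a common adversary on disjoint sets of objects fixed in advance. Paarporn et al.\ \cite{PCAM} studied two independently randomizing teammates and two objects, in a model where the teammates' bids are added together. In an auction only the highest bid counts, so resources are wasted when two bidders defend the same object. We know of no earlier determination of the optimum when $k-1$ does not divide $n$.

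We work with the following assumptions.
\begin{itemize}
\item There are $k\geq2$ bidders: an adversary $\A$ and $m=k-1$ disadvantaged bidders $\B_1,\ldots,\B_m$. There are $n\geq k$ objects of equal value.
\item A \emph{bidding algorithm} is a probability distribution on sequences of $n$ nonnegative bids with sum at most 1. (Remark: Zero bids are excluded in \cite{KQT}. This does not affect the value that we compute; see the end of \S\ref{s:layer}.)
\item Each object goes to its highest bidder, and ties are broken uniformly at random.
\item The disadvantaged bidders may agree in advance on who runs which algorithm. However, the random choices of all $k$ bidders are independent, and budgets cannot be transferred.
\item $\A$ knows every algorithm but not the outcomes of its random choices.
\end{itemize}

Write $W(\A)$ and $W(\B_i)$ for the expected numbers of objects won, and let
\[
V(n,k)=\inf_{\text{algorithms of }\B_1,\ldots,\B_m}\ \ \sup_{\text{algorithm of }\A}W(\A).
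\]
We call algorithms that attain the infimum \emph{optimal}. They maximize the expected total guaranteed to the disadvantaged bidders. This is the team-maxmin criterion of von Stengel and Koller \cite{vSK}, and for a common algorithm it is the criterion of \cite{KQT}.

Our main result, Theorem~\ref{t:main}, states that
\[
V(n,k)=\frac12\,\gamma\Bigl(\frac{n}{k-1}\Bigr)\qquad\text{for all }n\geq3(k-1),
\]
where $\gamma$ is a function on the positive rationals computed by a variant of Euclid's algorithm. This value exceeds $\frac{n}{2(k-1)}$ by less than $0.086$. It is smaller than $n/k$ for every $k\geq3$, by a factor close to 2 when $k$ is large. For $k=3$ and odd $n\ge7$, it equals $(n-2+\sqrt5)/4$. We construct optimal algorithms throughout the range $n\ge3(k-1)$, in closed form if $n\geq4(k-1)$. For $3\le k<n<3(k-1)$, we still improve on $n/k$, but in general obtain only bounds. The improvement concerns the total won by the disadvantaged bidders. We also show that no algorithms can guarantee each of them more than $n/k$ if the adversary may single out a victim.

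Section~\ref{s:one} proves an inequality that limits how well one object can be defended against copying. In \S\ref{s:many}, this inequality leads to a nonconvex covering problem, which we solve exactly. In \S\ref{s:layer}, the solution is turned into bidding algorithms. Section~\ref{s:ext} treats small $n$ and individual guarantees.

\section{The Single-Object Case}\label{s:one}
As in \cite{KQT}, our lower bound lets $\A$ copy an opponent. He now has $m$ opponents to choose from. This section shows that his $m$ probabilities of winning a given object cannot all be small.

\subsection{Layers and Heights}
A \emph{layer} is an interval $[a,b]$ with $0\leq a<b$, and its \emph{cost} is $(b^2-a^2)/b$. In \S\ref{s:layer}, a layer will be the range of bids for which one bidder is responsible. The layer of cost $c$ that starts at $a$ ends at
\[
\Phi_c(a)=\frac{c+\sqrt{c^2+4a^2}}{2}.
\]
We use this formula for all $a,c\geq0$. The number $b=\Phi_c(a)$ satisfies
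\begin{equation}\label{e:phi}
b(b-c)=a^2,\qquad b\geq c,\qquad b\geq a+c/2.
\end{equation}
For $z\geq0$, we have $\Phi_c(a)\geq z$ if and only if $z(z-c)\leq a^2$.

Let $S=(c_1,\ldots,c_p)$ be a list of nonnegative numbers, called \emph{pieces}. \emph{Stacking} them in this order on a \emph{base} $a\geq0$ produces the \emph{levels} $b_0=a$ and $b_l=\Phi_{c_l}(b_{l-1})$. The \emph{height} $h_a(S)$ is the largest value of $b_p$ over all orders of the pieces. Zero pieces have no effect on it. We write $(S,T)$ for the concatenation of two lists.

The first lemma collects the basic properties of heights.

\begin{lemma}\label{l:height}
\begin{enumerate}
\item The height is attained by stacking the pieces in nonincreasing order.
\item $h_a(S)$ is continuous, nondecreasing, convex, and positively homogeneous of degree one as a function of $(a,S)$.
\item The height does not decrease if two pieces $u,v$ are replaced by pieces $u',v'$ with $u'+v'=u+v$ and $u'\geq\max\{u,v\}$. In particular, merging two pieces does not decrease it.
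\end{enumerate}
\end{lemma}
\begin{proof}
Statement 1. Suppose that $v$ is stacked on level $b$ and is followed by $u>v$. By scaling, assume that the resulting level is 1. Then $u\leq1$, the intermediate level is $\sqrt{1-u}$, and $b^2=1-u-v\sqrt{1-u}$. The opposite order reaches at least 1 if and only if $\Phi_u(b)\geq\sqrt{1-v}$, that is, $1-v-u\sqrt{1-v}\leq b^2$. This is equivalent to
\[
\frac{uv}{1+\sqrt{1-v}}\leq\frac{uv}{1+\sqrt{1-u}},
\]
which holds. Hence sorting by adjacent swaps never lowers the last level.

Statement 2. The function $(a,c)\mapsto\Phi_c(a)$ has all four properties. Together they are preserved under composition and finite maxima.

Statement 3. The pair $(u,v)$ is a convex combination of $(u',v')$ and $(v',u')$, and $h_a$ is convex and symmetric in the pieces.
\end{proof}

The \emph{worth} $w_a(S)$ is the size of the single piece that reaches the same height as $S$, that is, the unique $w\geq0$ with $\Phi_w(a)=h_a(S)$. If the pieces are positive and stacked in nonincreasing order, then $b_l^2-b_{l-1}^2=c_lb_l$ gives
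\begin{equation}\label{e:worth}
w_a(S)=b_p-\frac{a^2}{b_p}=\sum_{l=1}^p c_l\,\frac{b_l}{b_p}.
\end{equation}

The next lemma shows, in particular, that a fraction of a list can stand in for the same fraction of its worth.

\begin{lemma}\label{l:worth}
\begin{enumerate}
\item Lowering one piece of $S$ by $d$ lowers $w_a(S)$ by at most $d$.
\item For all lists $S,T$ and all $\theta\in[0,1]$, we have $h_a(T,\theta S)\geq h_a(T,\theta w_a(S))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Discard the zero pieces of $S$, and assume that some piece remains. Let $\rho_l=b_{l-1}/b_l\in[0,1]$.

Statement 1. Fix an optimal order for $S$. Keeping this order while a piece is lowered can only underestimate the new worth. By continuity, it therefore suffices to show that $b_p-a^2/b_p$ has derivative at most 1 in each positive piece $c_i$. From $c_l=b_l-b_{l-1}^2/b_l$,
\[
\frac{\partial b_l}{\partial c_l}=\frac1{1+\rho_l^2},\qquad
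\frac{\partial b_l}{\partial b_{l-1}}=\frac{2\rho_l}{1+\rho_l^2}\in[0,1].
\]
So the derivative is at most $(1+a^2/b_p^2)/(1+\rho_i^2)$. This is at most 1 because $a/b_p=\rho_1\cdots\rho_p\leq\rho_i$.

Statement 2. Stack $S$ in nonincreasing order. Each $b_l$ is nondecreasing in $a$, and hence so is $\rho_l=\sqrt{1-c_l/b_l}$. Since $b_l/b_p=\rho_{l+1}\cdots\rho_p$, equation (\ref{e:worth}) shows that $w_a(S)$ is nondecreasing in $a$. The case $\theta=0$ is trivial. For $\theta>0$ and $b\geq a$, homogeneity gives
\[
w_b(\theta S)=\theta\,w_{b/\theta}(S)\geq\theta\,w_a(S).
\]
In an optimal stacking of $(T,\theta w_a(S))$, the piece $\theta w_a(S)$ rests on some level $b\geq a$. Putting the sorted list $\theta S$ in its place thus lowers none of the later levels.
\end{proof}

\subsection{The Copying Inequality}
Lemma~\ref{l:mono} supplies the induction step for Theorem~\ref{t:copy}.

\begin{lemma}\label{l:mono}
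Fix a list $S$ and let $H(u)=h_0(S,u)$. Then $H(u)(H(u)-u)$ is nondecreasing for $u\geq0$.
\end{lemma}
\begin{proof}
By continuity, it suffices to consider an open interval of positive values of $u$ that contains no piece of $S$. There $u$ has a fixed position $i$ in the nonincreasing order $c_1,\ldots,c_p$ of $(S,u)$. For $l\geq i$, we have $b_l\geq u>0$. We claim that $D_l=db_l/du$ satisfies
\begin{equation}\label{e:D}
D_l\geq\frac{b_l}{2b_l-u}\qquad\text{for }l=i,\ldots,p.
\end{equation}
For $l=i$, differentiating $b_i(b_i-u)=b_{i-1}^2$ gives equality. For $l>i$, write $b=b_{l-1}$, $B=b_l$, and $c=c_l\leq u$. By (\ref{e:phi}), $b^2=B(B-c)$ and $0<2b-u\leq2B-c-u$. By induction,
\[
D_l=\frac{2b}{2B-c}\,D_{l-1}
\geq\frac{2b^2}{(2B-c)(2b-u)}
\geq\frac{B(2B-2c)}{(2B-c)(2B-c-u)}
\geq\frac{B}{2B-u}.
\]
The last step holds because
\[
(2B-2c)(2B-u)-(2B-c)(2B-c-u)=c(u-c)\geq0.
\]
This proves (\ref{e:D}). Since $H=b_p$, the derivative of $H(H-u)$ is $D_p(2H-u)-H\geq0$.
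\end{proof}

To dispose of ties, we use the standard distributional transform. Let $X_1,\ldots,X_m$ be the independent bids of the disadvantaged bidders on one object, and let $G$ be the average of their distribution functions. Give every bid $X$ an independent label $\xi$, uniform on $[0,1]$, and break ties in favor of the largest label. The \emph{rank} of $X$ is
\[
Z=G(X-)+\xi\,(G(X)-G(X-)).
\]
A bid with distribution $G$ has a uniform rank. Hence the distribution functions $F_i$ of the ranks $Z_i$ of the $X_i$ satisfy
\begin{equation}\label{e:rank}
F_1(z)+\cdots+F_m(z)=mz\qquad\text{for }z\in[0,1].
\end{equation}
In particular, each $F_i$ is continuous. If $\A$ bids an independent copy of some $X_i$, all $k$ ranks are therefore distinct almost surely. The rank is nondecreasing in the lexicographic order of $(X,\xi)$, so the highest rank wins.

\begin{theorem}\label{t:copy}
Let $X_1,\ldots,X_m$ be independent bids on an object. Let $c_i/2$ be the probability that $\A$ wins it by bidding an independent copy of $X_i$. Then $h_0(c_1,\ldots,c_m)\geq1$.
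\end{theorem}
\begin{proof}
When $\A$ copies $\B_i$, these two bidders are interchangeable. So $c_i$ is the probability that one of them wins. There are two cases.

Case 1: the $X_i$ have finite, pairwise disjoint supports. We use induction on the total size of the supports. Suppose that the largest support point belongs to $X_i$ and has probability $1-\lambda$. If $\lambda=0$, then $c_i=1$ and the height is at least 1. This includes the base case.

If $\lambda>0$, condition $X_i$ on avoiding that point, and let $c'_1,\ldots,c'_m$ be the resulting numbers. Then
\[
c_i=1-\lambda^2+\lambda^2c_i',\qquad c_l=\lambda c_l'\quad\text{for }l\neq i.
\]
Let $S=(c'_l)_{l\neq i}$, and let $H$ be as in Lemma~\ref{l:mono}. Put $t=1/\lambda$, $u=c'_i$, and $u'=tc_i=t-(1-u)/t$. Since $u\le1\le t$, we have $u\leq u'\leq t$. The induction hypothesis gives $H(u)\geq1$, and so
\[
H(u')(H(u')-u')\geq H(u)(H(u)-u)\geq1-u=t(t-u').
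\]
The function $z(z-u')$ is strictly increasing for $z\geq u'$, and $H(u')\geq u'$. Hence $H(u')\geq t$. By homogeneity, $h_0(c_1,\ldots,c_m)=\lambda H(u')\geq1$.

Case 2: the $X_i$ are arbitrary. Replace the bids by their ranks, which leaves every $c_i$ unchanged. For a positive integer $N$, round $Z_i$ and its copy by the map $z\mapsto(\lfloor Nz\rfloor+i/(m+1))/N$. Case 1 applies to the rounded variables. The ranks are almost surely distinct, so the winning probabilities converge to the original ones as $N\to\infty$. The continuity of $h_0$ completes the proof.
\end{proof}

\section{The Multiple-Object Case}\label{s:many}
This section combines the constraints that Theorem~\ref{t:copy} imposes on the separate objects. In the covering problem below, $m$ and $n$ may be any positive integers.

Let $y\geq0$ and $0\leq a<1$. An \emph{$(m,n,y,a)$-cover} is a nonnegative $m\times n$ matrix in which every row has sum at most $y$ and every column $S$ has $h_a(S)\geq1$. Throughout this section, let
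\[
x=1-a^2,
\]
which is the cost of the layer $[a,1]$. The condition on a column is equivalent to $w_a(S)\geq x$. By (\ref{e:worth}), the worth of a list is at most its sum, so a cover can exist only if
\begin{equation}\label{e:mass}
my\geq nx.
\end{equation}
Let $\gamma(m,n)$ be the least $y$ for which an $(m,n,y,0)$-cover exists. The minimum is attained by compactness.

\begin{lemma}\label{l:lower}
Against any algorithms of $\B_1,\ldots,\B_m$, the adversary can win at least $\gamma(m,n)/2$ objects on average.
\end{lemma}
\begin{proof}
Let $c_{ij}/2$ be the probability that $\A$ wins object $j$ when he runs the algorithm of $\B_i$. By Theorem~\ref{t:copy}, every column of $(c_{ij})$ has height at least 1 on base 0. So some row $i$ has sum at least $\gamma(m,n)$, and $\A$ runs the algorithm of that $\B_i$.
\end{proof}

The set of covers need not be convex. We compute $\gamma$ by two reductions, both built on the following operation. Let $S$ be a nonnegative column vector with $w_a(S)\geq\sigma>0$, and let $u\leq\sigma$ be an entry of a matrix. To \emph{exchange} $u$ for $(u/\sigma)S$ is to set that entry to zero and then add $(u/\sigma)S$ to its column. By Lemmas~\ref{l:worth}(2) and~\ref{l:height}, an exchange does not decrease the height of the column on base $a$.

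The first reduction says that if objects outnumber bidders, then each bidder may as well finish one object alone.

\begin{lemma}\label{l:row}
Assume that $n>m$ and $y\geq x$. An $(m,n,y,a)$-cover exists if and only if an $(m,n-m,y-x,a)$-cover exists.
\end{lemma}
\begin{proof}
Given the smaller cover, append the columns of $x$ times the $m\times m$ identity matrix.

Conversely, take an $(m,n,y,a)$-cover, and raise entries until every row has sum $y$. We show how to delete one column so that the sum of a chosen row $i$ drops by $x$, the other row sums are unchanged, and no remaining column loses height. Doing this for $i=1,\ldots,m$ proves the lemma.

Let $u_1,u_2,\ldots$ be the entries of row $i$. Let $t$ be the least index with $u_1+\cdots+u_t\geq x$, and put $\sigma=u_1+\cdots+u_{t-1}<x$. Obtain $S$ from column $t$ by lowering $u_t$ by $x-\sigma$. Then $S$ is nonnegative, and Lemma~\ref{l:worth}(1) gives $w_a(S)\geq x-(x-\sigma)=\sigma$.

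Delete column $t$. If $\sigma>0$, exchange $u_j$ for $(u_j/\sigma)S$ for every $j<t$. If $\sigma=0$, add $S$ to any remaining column. In both cases the added vectors sum to $S$. Hence row $i$ loses $\sigma+(x-\sigma)=x$, and the other rows keep their sums.
\end{proof}

The second reduction says that if bidders outnumber objects, then each object may as well use up one bidder entirely.

\begin{lemma}\label{l:col}
Assume that $n<m$ and $y<x$, so that $\Phi_y(a)<1$. An $(m,n,y,a)$-cover exists if and only if an $(m-n,n,y,\Phi_y(a))$-cover exists.
\end{lemma}
\begin{proof}
Given the smaller cover, append the rows of $y$ times the $n\times n$ identity matrix, and stack the new piece first in each column.

Conversely, take an $(m,n,y,a)$-cover. By (\ref{e:mass}), $y>0$. Call an entry \emph{full} if it equals $y$. A full entry is the only positive entry in its row and a largest entry in its column. If every column has a full entry, choose one in each column and delete these $n$ rows. By Lemma~\ref{l:height}(1), the result is the desired cover. It thus suffices to create a full entry in a column $j$ that lacks one, without destroying any other full entry.

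Let $u_1\geq\cdots\geq u_p$ be the positive entries of column $j$, all smaller than $y$. Let $\sigma_0=0$ and $\sigma_l=w_a(u_1,\ldots,u_l)$. By Lemma~\ref{l:worth}(1), $\sigma_l\leq\sigma_{l-1}+u_l$. Since $\sigma_p\geq x>y$, there is a least $t$ with $\sigma_{t-1}+u_t\geq y$, and $t\geq2$. Put
\[
\sigma=\sigma_{t-1},\qquad z=\sigma+u_t-y.
\]
Then $0<\sigma\leq\sigma_{t-2}+u_{t-1}<y$ and $0\leq z<\sigma$. Let $S$ be the column vector with $u_1,\ldots,u_{t-1}$ in their own rows and zeros elsewhere, so that $w_a(S)=\sigma$. Let $i$ be the row of $u_t$.

The entries of row $i$ outside column $j$ have sum at most $y-u_t=\sigma-z$. Exchange each such entry $v$ for $(v/\sigma)S$. In column $j$, raise $u_t$ to $y$ and multiply $u_1,\ldots,u_{t-1}$ by $z/\sigma$. Row $i$ now consists of one full entry. The multiples of $S$ have coefficients adding up to at most 1, so no other row sum has increased. With $R=(u_{t+1},\ldots,u_p)$, the new height of column $j$ is
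\[
h_a\Bigl(y,\frac z\sigma S,R\Bigr)\geq h_a(y,z,R)\geq h_a(\sigma,u_t,R)\geq h_a(u_1,\ldots,u_p)\geq1.
\]
The first inequality is Lemma~\ref{l:worth}(2), and the second is Lemma~\ref{l:height}(3). The third holds because the piece $\sigma$ reaches the same level from $a$ as $u_1,\ldots,u_{t-1}$ do.

The new matrix is therefore a cover. Rows with a zero in column $j$ are unchanged, so all earlier full entries survive.
\end{proof}

These reductions give a procedure $\textsc{Cover}(m,n,y)$, which also hands out layers for use in \S\ref{s:layer}. Its variables $m$ and $n$ count the \emph{active} bidders and objects. Initially all are active and $a=0$. Each round sets $x=1-a^2$ and performs one of the following.
\begin{itemize}
\item Case 1: $y<x$ and $n\geq m$. Reject.
\item Case 2: $y\geq x$ and $n\leq m$. Give the layer $[a,1]$ of each active object to a different active bidder, and accept.
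\item Case 3: $y\geq x$ and $n>m$. Give each active bidder the layer $[a,1]$ of a different active object, and deactivate these objects. Replace $(n,y)$ by $(n-m,y-x)$.
\item Case 4: $y<x$ and $n<m$. Give the layer $[a,\Phi_y(a)]$ of each active object to a different active bidder, and deactivate these bidders. Replace $(m,a)$ by $(m-n,\Phi_y(a))$.
\end{itemize}
The pair $(m,n)$ evolves as in the subtractive form of Euclid's algorithm, so there are fewer than $m+n$ rounds.

\begin{theorem}\label{t:gamma}
$\textsc{Cover}(m,n,y)$ accepts if and only if $y\geq\gamma(m,n)$. The number $\gamma(m,n)$ depends only on $n/m$. Written as $\gamma(n/m)$, it has the following properties.
\begin{enumerate}
\item $\gamma(1)=1$, and $\gamma(t+1)=\gamma(t)+1$ for all rational $t>0$.
\item $t<\gamma(t)\leq 2t/(1+t)<1$ for all rational $t\in(0,1)$.
\item Let $\eta_1=1$ and $\eta_{q+1}=\frac12\bigl(1+\sqrt{1+4\eta_q^2}\bigr)$. For all integers $q\geq1$,
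\[
\gamma\Bigl(\frac1q\Bigr)=\frac1{\eta_q},\qquad
\gamma\Bigl(\frac q{q+1}\Bigr)=\frac{\sqrt{1+4q^2}-1}{2q}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In Case 1 no cover exists, by (\ref{e:mass}). In Case 2, we obtain a cover by placing one entry $x$ in each column, in distinct rows. Cases 3 and 4 preserve the existence or nonexistence of a cover, by Lemmas~\ref{l:row} and~\ref{l:col}. Hence the procedure is correct. Multiplying $m$ and $n$ by a common integer does not change the sequence of cases, so only $n/m$ matters.

Statement 1. Clearly $\gamma(1,1)=1$. By (\ref{e:mass}), an $(m,n+m,y,0)$-cover requires $y\geq1$, and then Lemma~\ref{l:row} applies with $x=1$.

Statement 2. Let $t=n/m<1$. In an $(m,n,t,0)$-cover all entries are below 1, so each column has at least two positive entries. By (\ref{e:worth}), each column sum then exceeds 1, which contradicts $mt=n$. For the upper bound, let $y=2n/(m+n)$. Take $y$ times the $n\times n$ identity matrix, and append $m-n$ rows with all entries $y/n$. By (\ref{e:phi}), each column has height at least $y+(m-n)y/(2n)=1$.

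Statement 3. A column of $q$ entries $y$ has height $y\eta_q$ on base 0, which gives the first formula. For $y<1$, Lemma~\ref{l:col} reduces $(q+1,q,y,0)$ to $(1,q,y,y)$. The latter has a cover if and only if $y\geq q(1-y^2)$, which gives the second formula.
\end{proof}

By Statement 1 and bisection, $\gamma(n/m)$ can be computed to within $\epsilon\le1/2$ using $O(m\log(1/\epsilon))$ arithmetic operations, comparisons, and square roots.

\section{Layered Bidding Algorithms}\label{s:layer}
We return to the auction, with $m=k-1$, and construct algorithms that match Lemma~\ref{l:lower}. Write $\gamma=\gamma(n/m)$ and run $\textsc{Cover}(m,n,\gamma)$. The run accepts, so $y>0$ throughout by (\ref{e:mass}).

The layers given out for each object are consecutive intervals that fill $[0,1]$. They belong to different bidders, since every assignment ends the run or deactivates the bidder or the object. The layers of each bidder have total cost at most $\gamma$, since $y$ is always the part of $\gamma$ that an active bidder has not yet used.

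The \emph{distribution of a layer} $[a,b]$ has mass $a/b$ at 0 and density $1/b$ on $(a,b]$. Its mean is $(b^2-a^2)/(2b)$, which is half the cost of the layer. The next lemma shows that these are the right marginals.

\begin{lemma}\label{l:upper}
Assume that each $\B_i$ draws $Y_{i1},\ldots,Y_{in}$ with sum at most $\gamma/2$, where $Y_{ij}$ has the distribution of his layer of object $j$ and is zero if he has none. If he bids $2Y_{ij}/\gamma$ on object $j$, then $W(\A)\leq\gamma/2$ for every algorithm of $\A$.
\end{lemma}
\begin{proof}
The bids respect the budgets. Let $0=b_0<b_1<\cdots<b_p=1$ be the endpoints of the layers of object $j$. For $z\in[b_{q-1},b_q]$, independence gives
\[
\prob\{\max_iY_{ij}\leq z\}=\frac z{b_q}\prod_{l=q+1}^p\frac{b_{l-1}}{b_l}=z.
\]
So the highest bid facing $\A$ is uniform on $[0,2/\gamma]$, and a bid $z_j$ wins object $j$ with probability at most $\gamma z_j/2$. Since $\sum_j z_j\leq1$, the lemma follows.
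\end{proof}

The sum of the $Y_{ij}$ of one bidder has mean at most $\gamma/2$. It remains to make this sum constant. We first recall a form of the sphere construction of Gross and Wagner \cite{GW}; see also \cite{BEJ}.

\begin{lemma}\label{l:sphere}
Let $d\geq2$ and $|g|\leq1$, and let $T$ be uniform on $[0,1]$. From $T$ and one independent uniform variable, one can compute $U_1,\ldots,U_d$, each uniform on $[0,1]$, with
\[
U_1+\cdots+U_d=d/2+g\,(T-1/2).
\]
\end{lemma}
\begin{proof}
Choose unit vectors $e_1,\ldots,e_d$ in the plane with sum $(g,0)$. For $d=2$, take the two unit vectors with first coordinate $g/2$. For $d=3$, take $(1,0)$ and $(v,\pm\sqrt{1-v^2})$ with $v=(g-1)/2$. For larger $d$, add pairs of opposite vectors.

Let $\psi$ be uniform on $[0,2\pi]$ and independent of $T$, and put $\omega=(2T-1,\,2\sqrt{T(1-T)}\cos\psi)$. By Archimedes' theorem, $\omega$ is the planar projection of a uniform point on the unit sphere, and each $e_l\cdot\omega$ is uniform on $[-1,1]$. Take $U_l=(1+e_l\cdot\omega)/2$.
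\end{proof}

In this section, the following known result is needed only when $3m<n<4m$.

\begin{lemma}[Wang and Wang \cite{WW}]\label{l:WW}
Let $F$ be a distribution with mean $\nu$ and a monotone density on its support $[0,L]$. If $L/d\leq\nu\leq L-L/d$, then there exist $d$ random variables, each with distribution $F$, whose sum is almost surely $d\nu$.
\end{lemma}

The next lemma lets three or more uniform bids compensate for an occasional large bid. The existence of such a coupling also follows from the work of Mao, Wang, and Wang \cite{MWW}. The use of auxiliary uniform variables in Case~1 and the conditioning in Case~2 have close counterparts in the two-player sampler of Bichler and Ghosh \cite{BG}.

\begin{lemma}\label{l:absorb}
Let $s\geq3$. Given a distribution with mean $\mu\in(0,1/2]$ that is concentrated on $\{0\}\cup(\mu,1]$, there exist $Y$ with that distribution and $U_1,\ldots,U_s$, each uniform on $[0,1]$, such that $Y+U_1+\cdots+U_s=s/2+\mu$ almost surely.
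\end{lemma}
\begin{proof}
Let $P$ be the given distribution. There are two cases.

Case 1: $s\geq4$. Draw $g$ from the distribution $zP(dz)/\mu$, and independently draw $T$ uniformly from $[0,1]$. Let $I=1$ if $T<\mu/g$ and $I=0$ otherwise. Set
\[
Y=gI,\qquad T'=T-\mu/g+I.
\]
Then $Y$ has distribution $P$, and $Y-\mu=g(T'-T)$. Given $g$, the variable $T'$ is a cyclic shift of $T$ and hence uniform. Conditionally on $g$, apply Lemma~\ref{l:sphere} twice to obtain
\[
U_1+U_2=1+g\Bigl(T-\frac12\Bigr),\qquad
U_3+\cdots+U_s=\frac{s-2}2-g\Bigl(T'-\frac12\Bigr).
\]
Adding $Y$ to these two sums gives $s/2+\mu$.

Case 2: $s=3$. For $z\in(\mu,1]$, let $\tau(z)=1-\frac23(z-\mu)$. Since $(1-z)(z-\mu)\geq0$,
\[
1>\tau(z)>1-(z-\mu)\geq\mu/z.
\]
Draw $Y$ from $P$. If $Y>0$, use Lemma~\ref{l:sphere} with $g=0$ and rescale, so that $U_1,U_2,U_3$ are uniform on $[0,\tau(Y)]$ with sum $\frac32\tau(Y)=\frac32+\mu-Y$. This event contributes
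\[
f(v)=\int_{\{z>0:\ \tau(z)\geq v\}}\frac{P(dz)}{\tau(z)}
\]
to the density of each $U_l$. The function $f$ is nonincreasing, and $f(v)<\E[Y]/\mu=1$. Hence $p_0=\prob\{Y=0\}=\int_0^1(1-f)$ is positive, and $(1-f)/p_0$ is a positive nondecreasing probability density on $[0,1]$. Its mean $\nu$ satisfies
\[
3p_0\nu=\frac32-\int_{z>0}\Bigl(\frac32+\mu-z\Bigr)P(dz)=p_0\Bigl(\frac32+\mu\Bigr).
\]
So $\nu=\frac12+\frac\mu3\in[\frac13,\frac23]$. If $Y=0$, use Lemma~\ref{l:WW} to draw $U_1,U_2,U_3$ with this density and with sum $\frac32+\mu$. Overall, each $U_l$ has density $f+(1-f)=1$.
\end{proof}

We can now specify each bidder's joint distribution.

\begin{lemma}\label{l:draw}
Assume that $n\geq3m$ or $n=2m$. Then every $\B_i$ can draw $Y_{i1},\ldots,Y_{in}$ as required by Lemma~\ref{l:upper}.
\end{lemma}
\begin{proof}
Write $n=sm+r$ with $0\leq r<m$. If $r=0$, then $\gamma=s\geq2$, and each bidder holds just $s$ layers $[0,1]$. He uses Lemma~\ref{l:sphere} with $d=s$ and $g=0$.

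If $r>0$, then $s\geq3$, and Theorem~\ref{t:gamma} gives $\gamma=s+\delta$ with $0<\delta<1$. The first $s$ rounds of \textsc{Cover} give each bidder $s$ layers $[0,1]$. The next round gives a layer $[0,\delta]$ to each of $r$ bidders and deactivates them. All later layers lie within $[\delta,1]$. A bidder with no layer beyond his first $s$ proceeds as for $r=0$. Two cases remain.

Case 1: the bidder holds a layer $[0,\delta]$. He draws a uniform $T$ and uses $\delta T$ for that layer. For his other $s$ layers, he applies Lemma~\ref{l:sphere} with $g=-\delta$. The sum is $(s+\delta)/2$.

Case 2: the bidder holds further layers within $[\delta,1]$, of total cost at most $\delta$. The variable for such a layer $[a,b]$ of cost $c$ must be positive with probability
\[
\frac{b-a}b=\frac c{a+b}\leq\frac c{2\delta}.
\]
These probabilities add up to at most $1/2$, so the variables can be coupled so that at most one is positive. Their sum $Y$ then lies in $\{0\}\cup[\delta,1]$ and has mean $\mu\in(0,\delta/2]$. The bidder draws $Y,U_1,\ldots,U_s$ by Lemma~\ref{l:absorb}. He uses the $U_l$ for his layers $[0,1]$, and draws the other variables from their conditional distribution given $Y$. The sum is $s/2+\mu\leq\gamma/2$.
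\end{proof}

We call the resulting algorithms \emph{layered}. If $n\geq4m$ or $m$ divides $n$, they are in closed form and take $O(n)$ elementary operations on real numbers per draw. Indeed, to draw $g$ in Lemma~\ref{l:absorb}, a bidder picks one of his further layers $[a,b]$ with probability proportional to its cost. He sets $g=\sqrt{a^2+\xi(b^2-a^2)}$ for a uniform $\xi\in[0,1]$, and places $Y$ on the object of that layer.

\begin{theorem}\label{t:main}
Let $k\geq2$, and assume that $n\geq3(k-1)$ or $n=2(k-1)$. Then the layered bidding algorithms are optimal, and
\[
V(n,k)=\frac12\,\gamma\Bigl(\frac n{k-1}\Bigr).
\]
Moreover,
\[
0\leq V(n,k)-\frac n{2(k-1)}\leq\frac{3-2\sqrt2}2<0.086,
\]
with equality on the left if and only if $k-1$ divides $n$.
\end{theorem}
\begin{proof}
Lemma~\ref{l:lower} shows that $V(n,k)\geq\gamma/2$. By Lemmas~\ref{l:upper} and~\ref{l:draw}, the layered algorithms hold $\A$ to $\gamma/2$. Let $t$ be the fractional part of $n/m$. By Theorem~\ref{t:gamma}, $\gamma-n/m$ is zero if $t=0$. Otherwise it is positive and at most $t(1-t)/(1+t)$. The maximum of this expression is $3-2\sqrt2$, attained at $t=\sqrt2-1$.
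\end{proof}

For $k=2$, the theorem recovers the value $n/2$ of \cite{GW,KQT}. For $k=3$, we have $\gamma(1/2)=(\sqrt5-1)/2$, so
\[
V(n,3)=\begin{cases}n/4&\text{if $n\geq4$ is even},\\[2pt] (n-2+\sqrt5)/4&\text{if $n\geq7$ is odd},\end{cases}
\]
compared with $n/3$ for a common algorithm. More generally, Theorem~\ref{t:gamma}(3) makes the value explicit whenever $n\geq3(k-1)$ and $n\equiv\pm1\pmod{k-1}$.

{\it Remark.} If zero bids are forbidden, replace each layered bid $z$ by $(1-\epsilon)z+\epsilon/n$. Then $W(\A)\leq\gamma/(2(1-\epsilon))$. Lemma~\ref{l:lower} still applies, so the infimum in Theorem~\ref{t:main} is unchanged. Requiring bids to sum to exactly 1 also changes nothing, because raising a disadvantaged bidder's bid never helps $\A$.

\section{Extensions and Open Problems}\label{s:ext}
For each $k$, Theorem~\ref{t:main} omits finitely many values of $n$. We have not determined $V(n,k)$ for them. The next lemma locates it within $1/2$, and shows that different algorithms still beat a common one if $n>k\geq3$.

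\begin{lemma}\label{l:small}
For all $n\geq k$, we have $\frac12\gamma(n/m)\leq V(n,k)\leq\frac12\lceil n/m\rceil$. If $n>k\geq3$, then $V(n,k)<n/k$.
\end{lemma}
\begin{proof}
The lower bound is Lemma~\ref{l:lower}. Let $s=\lceil n/m\rceil\geq2$. Run the layered algorithms for $sm$ objects and discard the bids on the $sm-n$ fictitious ones. This holds $\A$ to $s/2$. Now let $n>k\geq3$. If $s=2$, then $s/2<n/k$. If $s\geq3$, then $n\geq(s-1)m+1$ gives $2n-sk\geq(s-2)(m-1)>0$.
\end{proof}

The layered algorithms give the bidders different roles. Suppose that the roles are dealt by a uniform lottery and that $\A$'s bids are independent of its outcome. For $k\geq3$ and $n$ as in Theorem~\ref{t:main}, each disadvantaged bidder then wins at least $(n-V(n,k))/m>n/k$ objects on average. If $\A$ learns the roles, the guarantee on the total stands, but he may direct his bids against one bidder.

This suggests a second meaning of optimality, namely maximizing the smallest individual guarantee. Under that criterion, different algorithms give no advantage.

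\begin{lemma}\label{l:indiv}
Let $n\geq k$. For any algorithms of $\B_1,\ldots,\B_m$, there are an index $i$ and an algorithm of $\A$ with $W(\B_i)\leq n/k$. There is a common algorithm that guarantees $W(\B_i)\geq n/k$ for all $i$.
\end{lemma}
\begin{proof}
Fix an object, and let $F_1,\ldots,F_m$ be the distribution functions of the ranks. If $\A$ copies $\B_i$, each of the two wins the object with probability $\int F_1\cdots F_m\,dF_i$. By (\ref{e:rank}) and the inequality of arithmetic and geometric means, the sum of these probabilities over $i$ is
\[
m\int_0^1F_1(z)\cdots F_m(z)\,dz\leq m\int_0^1z^m\,dz=\frac mk.
\]
Summing over the objects and averaging over $i$ proves the first statement.

The second statement is a consequence of \cite{KQT} and \cite{WW}. The distribution function $(nz/k)^{1/m}$ on $[0,k/n]$ has a nonincreasing density and mean $1/n$. Since $n\geq k$, Lemma~\ref{l:WW} yields $n$ bids with this marginal and sum 1. Against $m$ independent copies, a bid $z$ wins with probability at most $nz/k$. So $W(\A)\leq n/k$, and by symmetry $W(\B_i)\geq n/k$ for each $i$.
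\end{proof}

Three problems remain open. The first is to find $V(n,k)$ for $k\leq n<3(k-1)$ with $n\ne2(k-1)$, where a bidder has too few objects of his own for Lemma~\ref{l:absorb} to apply. The second is to allow objects of distinct values. Theorem~\ref{t:copy} still applies there, but Lemmas~\ref{l:row} and~\ref{l:col} treat only interchangeable objects. The third is to allow unequal budgets, for which an adversary may be unable to afford a copy of his opponent's bids.

\begin{thebibliography}{99}

\bibitem{BG} {\sc M.~Bichler and A.~Ghosh}, {\em Efficient equilibrium computation in Colonel Blotto games}, arXiv:2611.05221, 2026.

\bibitem{BEJ} {\sc E.~Boix-Adser\`a, B.~L. Edelman, and S.~Jayanti}, {\em The multiplayer Colonel Blotto game}, Games Econom. Behav., 129 (2021), pp.~15--31.

\bibitem{GW} {\sc O.~Gross and R.~Wagner}, {\em A continuous Colonel Blotto game}, Research Memorandum RM-408, RAND Corporation, 1950.

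\bibitem{KQT} {\sc M.-Y. Kao, J.~Qi, and L.~Tan}, {\em Optimal bidding algorithms against cheating in multiple-object auctions}, SIAM J. Comput., 28 (1999), pp.~955--969.

\bibitem{KR} {\sc D.~Kovenock and B.~Roberson}, {\em Coalitional Colonel Blotto games with application to the economics of alliances}, J. Public Econ. Theory, 14 (2012), pp.~653--676.

\bibitem{MWW} {\sc T.~Mao, B.~Wang, and R.~Wang}, {\em Sums of standard uniform random variables}, J. Appl. Probab., 56 (2019), pp.~918--936.

\bibitem{Mye} {\sc R.~B. Myerson}, {\em Incentives to cultivate favored minorities under alternative electoral systems}, Amer. Polit. Sci. Rev., 87 (1993), pp.~856--869.

\bibitem{PCAM} {\sc K.~Paarporn, R.~Chandan, M.~Alizadeh, and J.~R. Marden}, {\em The division of assets in multiagent systems: A case study in team Blotto games}, arXiv:2103.16688, 2021.

\bibitem{Rob} {\sc B.~Roberson}, {\em The Colonel Blotto game}, Econom. Theory, 29 (2006), pp.~1--24.

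\bibitem{vSK} {\sc B.~von Stengel and D.~Koller}, {\em Team-maxmin equilibria}, Games Econom. Behav., 21 (1997), pp.~309--321.

\bibitem{WW} {\sc B.~Wang and R.~Wang}, {\em The complete mixability and convex minimization problems with monotone marginal densities}, J. Multivariate Anal., 102 (2011), pp.~1344--1360.

\end{thebibliography}

\end{document}
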